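# The Batch Size Cannot Be Removed: Tight Regret Lower Bounds for Combinatorial Semi-Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how far the dependence on the batch size $K$ can be reduced in combinatorial semi-bandits with probabilistically triggered arms (CMAB-T). Under the triggering probability and variance modulated (TPVM) condition, the BCUCB-T algorithm of Liu et al. (2022) has leading regret $O(B_v\sqrt{mT\log K\log T})$ with $m$ arms and $T$ rounds, whereas published lower bounds stop at $\Omega(B_v\sqrt{mT})$. First, we show that both logarithms are necessary. For $m\log^4K\le T\le \mathrm{poly}(K)$, we construct an instance on which every algorithm suffers $\Omega(B_v\sqrt{mT\log K\log T})$ regret, even with unlimited computation and full knowledge of the reward and triggering functions. A factor $\sqrt{\log K}$ persists up to $T=\exp(K^{1/4})$. Second, we prove the same bounds for mutually independent arms. Finally, we deduce that BCUCB-T is optimal up to a constant factor at polynomial horizons, in both the minimax and the gap-dependent sense.

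## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), an agent repeatedly picks an action, observes some of $m$ base arms, and earns a reward whose expectation depends on their unknown means. In CMAB with probabilistically triggered arms (CMAB-T) [5, 16], the set of observed arms also depends on the environment. This covers cascading bandits and influence maximization. In such problems the *batch size* $K$, the number of arms one action can trigger, may be comparable to $m$.

Building on Merlis and Mannor [12], Liu et al. [10] introduced the TPVM smoothness condition and the BCUCB-T algorithm. They lowered the factor $K$ in the gap-dependent regret to $\log K$. For independent arms without triggering they removed $K$ from the leading term, and they proposed CMAB-T with independent arms as a next step.

One might expect the remaining logarithms to come from the analysis. For ordinary bandits [1] and linear semi-bandits [2], the minimax regret has no logarithmic factor at all.

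**Our Contributions.** We show that under TPVM the logarithms belong to the problem. For unit smoothness coefficients and every $T\le\exp(K^{1/4})$, we prove the lower bound $\Omega(\min\{T,\sqrt{mT\Phi}\})$, where

$$
\Phi=\log K\cdot\Big(1+\frac{\log K\,\log m}{\log (mT)}\Big). \tag{1}
$$

We always have $\Phi\ge\log K$. When $K\le m\le T\le\mathrm{poly}(K)$, we have $\Phi=\Theta(\log K\log T)$, which is the factor in the guarantee of BCUCB-T.

The bound places no restriction on the algorithm. It holds for the stronger, undirectional form of TPVM and for all exponents $\lambda$ at once. We obtain it in two ways: by a cascade that stops according to the outcomes already observed (Theorem 1), and with independent arms (Theorem 2). Table 1 compares the results.

**Table 1.** Distribution-independent regret under TPVM with $B_v=B_1=1$. Upper bounds show the leading term.

| Result | Setting | Horizon | Regret |
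|---|---|---|---|
| BCUCB-T [10] | $\lambda>1$ | any | $O(\sqrt{mT\log K\log T})$ |
| BCUCB-T, analysis of [11] | $\lambda\ge1$ | any | $O(\sqrt{mT\log K\log T})$ |
| Earlier lower bounds [3, 13] | no triggering | large $T$ | $\Omega(\sqrt{mT})$ |
| **Theorems 1 and 2** | cascade, or independent arms | $m\log^4K\le T\le\mathrm{poly}(K)$ | $\Omega(\sqrt{mT\log K\log T})$ |
| **Theorems 1 and 2** | cascade, or independent arms | $m\log K\le T\le e^{K^{1/4}}$ | $\Omega(\sqrt{mT\log K})$ |

**Related Work.** The closest lower bounds are those of Merlis and Mannor [13] for smooth rewards without triggering, and of Kveton et al. [8] for linear rewards, where $B_v=\Theta(\sqrt K)$. Neither exceeds the order $B_v\sqrt{mT}$. Logarithmic gaps also remain for cascading bandits [15], and in the recent work of Hu and Ghuge [6], who prove a TPVM-like inequality for adaptive probing. Ye et al. [17] remove the $\log T$ factor from UCB-type bounds for linear rewards under a cardinality constraint. We know of no published lower bound that grows with $K$ when the TPVM coefficients are fixed.

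In technique, the closest work is that of Li, Wang and Zhou [9], who obtain two logarithmic factors for linear contextual bandits. We borrow their plan of using geometrically spaced stages to make a potential argument tight. Their stages are imposed by action sets that change over time. Here the action set is fixed and the outcomes are i.i.d., so the triggering must create the stages without revealing the answer.

Our second logarithm is the one known from top-$k$ arm identification [4, 14]. The idea of altering part of an arm's sample sequence appears in the simulator method of Simchowitz et al. [14]. The instance uses Reed–Solomon codes and additive secret sharing, and hiding a polynomial among irrelevant points recalls the fuzzy vault of Juels and Sudan [7].

## 2 Problem Settings

We use the model of [10, 16]. An *instance* $([m],\mathcal S,\mathcal D,D_{\rm trig},R)$ is known to the agent. The environment picks an unknown distribution $D\in\mathcal D$ on $[0,1]^m$ with mean $\mu\in(0,1)^m$.

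In round $t$, the agent plays $S_t\in\mathcal S$, a fresh outcome $X_t\sim D$ is drawn, and a set $\tau_t\sim D_{\rm trig}(S_t,X_t)$ is triggered. The agent sees $\tau_t$ and $(X_{t,i})_{i\in\tau_t}$, and earns $R(S_t,X_t,\tau_t)\ge0$. For each action, we require $X_i$ to be independent of the event $\{i\in\tau\}$. This implies the unbiasedness assumption of [10].

The expected reward is $r(S;\mu)$, where $r(S;\cdot)$ is defined on all of $[0,1]^m$. The regret is

$$
\mathrm{Reg}(T)=T\max_{S\in\mathcal S}r(S;\mu)-\mathbb E\sum_{t=1}^T r(S_t;\mu).
$$

Let $p_i^{D,S}$ be the probability that $S$ triggers arm $i$ under $D$. The batch size is at most $K$ if each action has at most $K$ arms that it can trigger. Logarithms are natural unless a base is shown.

**Condition 1 (Monotonicity).** Each $r(S;\cdot)$ is nondecreasing in every coordinate.

**Condition 2 (TPVM Bounded Smoothness [10]).** The instance is $(B_v,B_1,\lambda)$-smooth if, for all $S\in\mathcal S$, all $D\in\mathcal D$ with mean $\mu$, and all $\zeta,\eta\in[-1,1]^m$ with $\mu'=\mu+\zeta+\eta\in[0,1]^m$,

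$$
|r(S;\mu')-r(S;\mu)|\le B_v\sqrt{\sum_i (p_i^{D,S})^\lambda\frac{\zeta_i^2}{\mu_i(1-\mu_i)}}+B_1\sum_i p_i^{D,S}|\eta_i| .
$$

This undirectional form implies the directional form, which only considers $\zeta,\eta\ge0$. Let $\Delta_i^{\min}$ be the smallest positive gap of an action that can trigger arm $i$. We compare our results with the following guarantee.

**Fact 1 ([10, Theorem 1 and Appendix C.5]).** *Fix $\lambda>1$. Assume Conditions 1 and 2 with $B_v=B_1=1$, and $r\in[0,1]$. The regret of BCUCB-T with an exact oracle is bounded by each of*

$$
O\Big(\sum_{i:\Delta_i^{\min}<\infty}\Big[\frac{\log K}{\Delta_i^{\min}}+\log^2\frac{K}{\Delta_i^{\min}}\Big]\log T\Big),\qquad
O\Big(\sqrt{mT\log K\log T}+m\log^2(KT)\log T\Big).
$$

## 3 Hard Instance and Regret Lower Bound for CMAB-T

In this section, we build the instance, state that it satisfies both conditions, and give the lower bound. Fix $m\ge K\ge K_0$, a horizon $1\le T\le\exp(K^{1/4})$ and a gap $\Delta\in(0,1/4]$. Here $K_0$ is a large absolute constant.

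### 3.1 The Checksum Cascade

**Parameters.** Set

$$
k=\Big\lceil \frac{3\log(mT)}{\log m}\Big\rceil,\quad d=2k,\quad h=3d,\quad J=\Big\lfloor\frac{\log_2K}{20}\Big\rfloor,\quad G=8\cdot4^J,\quad N=JG .
$$

Let $u$ be the largest power of two with $3hu\le m$, and let $\delta_j=\Delta/\sqrt{d2^j}$ for $j\in[J]$. At polynomial horizons, $k$, $d$ and $h$ are bounded and $u=\Theta(m)$.

**Actions.** A *site* is an element of $[h]\times\mathbb F_u$, and its first coordinate is its *row*. There are $N$ *positions*. Position $q$ has *level* $j(q)=\lceil q/G\rceil$.

Fix distinct $z_1,\dots,z_h\in\mathbb F_u$ and distinct $y_1,\dots,y_N\in\mathbb F_u$. An *item* for position $q$ is a set $\{(\ell,f(z_\ell)):\ell\in[h]\}$, where $f(z)-y_qz^d$ is a polynomial of degree less than $d$. Let $\mathcal C_q$ be the set of these $u^d$ items. Polynomial interpolation gives two properties.

- **(C1)** Any $d$ sites in distinct rows lie in exactly one item of $\mathcal C_q$.
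- **(C2)** The families $\mathcal C_q$ are disjoint, and two distinct items of $\bigcup_q\mathcal C_q$ share at most $d$ sites.

An action is a list $S=(S(1),\dots,S(N))$ of pairwise disjoint items with $S(q)\in\mathcal C_q$. Write $V(S)=\bigcup_qS(q)$.

**Definition 1 (Admissible Action).** An action $A$ is *admissible* if, for every $q$, each item of $\mathcal C_q\setminus\{A(q)\}$ has at least $d$ sites outside $V(A)$.

**Lemma 1.** *At least half of the lists in $\mathcal C_1\times\dots\times\mathcal C_N$ are admissible actions.*

**Distributions.** Each site $x$ carries three arms. For an admissible $A$, which we call the *planted* action, the distribution $D_A$ is as follows.

- The *value arm* is Bernoulli. Its mean is $\frac12+\delta_{j(q)}$ if $x\in A(q)$, and $\frac12$ if $x\notin V(A)$.
- The *check arm* is uniform on $[0,1)$. Within each planted item, the check outcome in row $h$ is minus the sum of the other $h-1$, modulo 1.
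- The *lock arm* is constant. It equals $\frac12+\Delta$ if $x\in V(A)$, and $\frac12$ otherwise.

Apart from the $N$ checksum relations, all outcomes are independent. Leftover arms equal $\frac12$ and are never triggered. Let $\mathcal D=\{D_A: A\text{ admissible}\}$, and let $\mu^A$ be the mean of $D_A$.

**Triggering and reward.** Playing $S$ runs the following scan. It touches at most $3hN\le K$ arms, and each decision uses only outcomes already observed.

> **Procedure 1: Checksum Cascade**
> 1. Set the penalty to $0$.
> 2. For $q=1,\dots,N$:
>    - *Open* $S(q)$, that is, trigger its value arms and check arms.
>    - If its check outcomes do not sum to an integer, the item *fails*, and the penalty grows by $2^{-j(q)}$.
>    - If the penalty is at least $1$, halt with reward $0$.
> 3. Trigger the lock arms of $V(S)$. The reward is $\Delta$ if they all equal $\frac12+\Delta$, and $0$ otherwise.

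Define $\theta^S\in[0,1]^m$ to be $\frac12+\delta_{j(q)}$ on the value arms of $S(q)$, $\frac12+\Delta$ on the lock arms of $V(S)$, and $0$ elsewhere. With positive parts taken coordinatewise, set

$$
r(S;\mu)=\big(\Delta-\|(\theta^S-\mu)_+\|_2\big)_+ . \tag{2}
$$

**Lemma 2.** *Under $D_A$, almost surely an opened item $S(q)$ fails if and only if $S(q)\ne A(q)$. Hence the triggered set is almost surely a fixed set $\tau=\tau(S,A)$. The expected reward is $r(S;\mu^A)=\Delta\,\mathbb I\{S=A\}$, and*

$$
|r(S;\mu')-r(S;\mu^A)|\le\|(\mu'-\mu^A)_\tau\|_2\qquad\text{for all }\mu'\in[0,1]^m. \tag{3}
$$

*Conditions 1 and 2 hold with $B_v=B_1=1$ for every $\lambda\ge1$.*

**Remark 1 (Intuition for the Construction).** TPVM allows the scan to halt only when the opened arms really fall short of their targets by $\Delta$ in Euclidean norm. Admissibility guarantees this shortfall. The triggered set is also observed, so it could leak the planted action. The checksum limits this leak: the scan reacts only to an exactly correct item, and each position has $u^d\gg T$ candidates. The lock arms make every positive gap equal to $\Delta$.

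**Remark 2 (Realizing Every Mean Vector).** One may enlarge $\mathcal D$ by the point mass at each $\mu\in(0,1)^m$. If a value outcome is not binary, trigger all arms of $V(S)$ and pay $r(S;X)$. Inequality (3) then holds at these point masses too, since $r(S;\cdot)$ is 1-Lipschitz in the triggered arms. The lower bounds are unaffected.

### 3.2 Regret Lower Bound

**Theorem 1.** *There are absolute constants $c,K_0>0$ with the following property. Let $m\ge K\ge K_0$, $1\le T\le\exp(K^{1/4})$ and $\Delta\in(0,1/4]$, and let $\Phi$ be as in (1). On the checksum cascade, every algorithm has a distribution $D\in\mathcal D$ for which*

$$
\mathrm{Reg}(T)\ge c\min\Big\{T\Delta,\ \frac{m\Phi}{\Delta}\Big\}.
$$

*In particular, $\Delta=\frac14\min\{1,\sqrt{m\Phi/T}\}$ gives $\mathrm{Reg}(T)\ge\frac c4\min\{T,\sqrt{mT\Phi}\}$.*

**Remark 3 (Discussion of the Lower Bound).** The algorithm may be randomized and may know $T$ and $\Delta$. It may play any action and need not use an offline oracle. The theorem is a finite-horizon statement, and it makes no claim about the coefficient of $\log T$ as $T\to\infty$ on a fixed instance.

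*Proof ideas.* Suppose $k$ is bounded. To get past level $j$, the agent must name all but fewer than $2^j\le\sqrt G$ of its $G$ planted items. This includes items whose samples happened to look unremarkable. Finding them takes about $m\log G/\delta_j^2\asymp 2^jm\log K/\Delta^2$ openings of incorrect items.

Until then, the scan opens at most $2^j$ incorrect items per round. The requirement doubles from one level to the next, so samples from earlier levels cover at most half of it. Each of the $\Theta(\log K)$ levels therefore costs about $m\log K/\Delta^2$ rounds. Appendix B gives the full proof. ∎

## 4 Lower Bound for CMAB-T with Independent Arms

In this section, we remove the dependence among the check arms. The model lets $D_{\rm trig}$ depend on the whole outcome vector, so the checks can be made on arms that are never revealed.

**Condition 3 (Independent Sub-Gaussian Arms [10]).** Every $D\in\mathcal D$ is a product distribution, and its $i$-th marginal is sub-Gaussian with variance proxy $C_1\mu_i(1-\mu_i)$.

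**Theorem 2.** *For the parameters of Theorem 1, the same lower bounds hold on an instance of batch size at most $K$ that satisfies Conditions 1–3 with $B_v=B_1=1$, $C_1=4/3$ and every $\lambda\ge1$. All its positive gaps equal $\Delta$.*

**Remark 4 (Comparison with SESCB).** Without triggering, the bound stated for SESCB in [10] is $O(m\log T/\Delta)$ plus terms free of $T$. By Theorem 2, any such bound for CMAB-T with independent arms needs an extra term $\Omega(m\log^2K/\Delta)$, already when $m$ and $1/\Delta$ are polynomial in $K$. So independence does not give a regret bound free of the batch size.

*Proof ideas.* We replace the checksums by hidden constant labels. The scan makes the same decisions, and the agent sees less. See Appendix C. ∎

## 5 Applications

In this section, we determine the optimal regret at polynomial horizons. The *minimax regret* of a class is the supremum, over its instances, of $\inf_{\text{algorithm}}\sup_{D\in\mathcal D}\mathrm{Reg}(T)$. Let $\mathcal I$ be the class of instances with $m$ arms, batch size at most $K$ and $r\in[0,1]$ that satisfy Conditions 1 and 2 with coefficients $(1,1,\lambda)$.

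**Theorem 3.** *Fix $\lambda>1$, $b>1$ and $\epsilon\in(0,\frac12]$. Let $K\le m$ be sufficiently large, and let $m\log^4K\le T\le K^b$. The following hold, with constants depending only on $\lambda$, $b$ and $\epsilon$.*

1. *The minimax regret of $\mathcal I$ is $\Theta(\sqrt{mT\log K\log T})$.*
2. *Suppose $\sqrt{m/T}\,\log K\le\Delta\le1/\log K$. Over the instances of $\mathcal I$ whose positive gaps are all at least $\Delta$, the minimax regret is $\Theta(m\log K\log T/\Delta)$.*
3. *For any $0<B_v\le B_1K^{1/2-\epsilon}$, some monotone $(B_v,B_1,\lambda)$-smooth instance with $m$ arms and batch size at most $K$ forces regret $\Omega(B_v\sqrt{mT\log K\log T})$.*

*BCUCB-T attains the rates in parts 1 and 2. Both rates are unchanged if Condition 3 is imposed with $C_1=4/3$.*

Part 3 covers the whole range in which TPVM improves on the bound of [16] by a power of $K$. All three lower bounds also hold for $\lambda=1$, where [11] gives the same leading upper bound as in part 1.

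*Proof ideas.* In this range $\Phi\asymp\log K\log T$, and the lower-order terms of Fact 1 are dominated. Part 3 follows by replacing each arm with identical copies. See Appendix D. ∎

## 6 Conclusion and Future Direction

This paper shows that at polynomial horizons the guarantees of BCUCB-T can be improved only by constant factors, with or without independent arms. The instances are built for this purpose, so particular applications may still admit smaller regret.

Two questions remain. At superpolynomial horizons our factor $\Phi$ falls from $\log^2K$ to $\log K$, and we do not know whether this transition is exact. Also, Theorem 1 has a cascade driven by observed outcomes, while Theorem 2 has independent arms. We do not treat instances with both properties.

# Appendix

Appendix A verifies the properties of the instance. Appendices B, C and D prove Theorems 1, 2 and 3, respectively.

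## A Properties of the Checksum Cascade (Proofs of Lemmas 1 and 2)

### A.1 Useful Inequalities

For $K_0$ large,

$$
3\le k\le \frac{4\log(mT)}{\log m}\le K^{1/4},\qquad N\le 8JK^{1/10}\le K^{1/8},\qquad u>\frac{m}{36k}\ge\frac{m^{3/4}}{36}.
$$

Also $T\le m^{k/3}$ and $N^2/u\le36m^{-1/2}\le m^{-1/3}$. Enlarging $K_0$ if necessary, we obtain

$$
3hN\le K,\quad \frac{hN^2}{u}\le\frac14,\quad \frac{8N^3}{u}\le\frac14,\quad TN^d\le u^k,\quad u\ge2^{15},\quad J\ge3. \tag{4}
$$

In particular $h,N\le u$, so the field elements in Section 3.1 exist.

### A.2 Proof of Lemma 1

Draw the items $A(q)\in\mathcal C_q$ independently and uniformly. By (C1), any $s\le d$ given sites in distinct rows lie in $A(q)$ with probability $u^{-s}$. Two items thus meet in a given row with probability $1/u$. The list fails to be an action with probability at most $hN^2/u\le1/4$.

Now suppose that some $a\in\mathcal C_q\setminus\{A(q)\}$ has fewer than $d$ sites outside $V(A)$. Choose $2d$ of its sites in $V(A)$, and assign each to a position whose item contains it. By (C2), $a$ differs from every $A(q')$, and no position receives more than $d$ sites.

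There are at most $Nu^d\cdot2^{3d}\cdot N^{2d}$ choices of $a$, the sites and such an assignment. For each choice, the required containments have probability $u^{-2d}$. The total probability is at most $N(8N^2/u)^d\le8N^3/u\le1/4$. ∎

### A.3 Proof of Lemma 2

A planted item passes its check. Any other item has a site outside $V(A)$, whose check outcome is uniform and independent of the rest, so the item fails almost surely. Hence $\tau$ is almost surely fixed, and triggering is independent of the outcomes.

If $S=A$, no item fails and the reward is $\Delta$. If $S\neq A$, then $V(S)\not\subseteq V(A)$ by admissibility, and the reward is $0$. We now compare these values with (2) and prove (3).

**Case 1: $S=A$.** Here $\mu^A\ge\theta^S$, so $r(S;\mu^A)=\Delta$. The function $r(S;\cdot)$ is 1-Lipschitz in the Euclidean norm. It depends only on the value and lock arms of $V(S)$, all of which are triggered. This gives (3).

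**Case 2: $S\ne A$.** We claim that

$$
\|((\theta^S-\mu^A)_+)_\tau\|_2\ge\Delta. \tag{5}
$$

If the lock arms are triggered, one of them lies at a site outside $V(A)$ and alone contributes $\Delta$. Otherwise the penalty has reached $1$. A failed item of level $j$ has at least $d$ value arms of mean $\frac12$, and they contribute at least $d\delta_j^2=2^{-j}\Delta^2$ to the squared norm. The items are disjoint, so summing over the failed ones gives (5).

It follows that $r(S;\mu^A)=0$. For every $\mu'$, (5) and the triangle inequality give

$$
0\le r(S;\mu')\le\big(\Delta-\|((\theta^S-\mu')_+)_\tau\|_2\big)_+\le\|(\mu'-\mu^A)_\tau\|_2 .
$$

Finally, Condition 1 is immediate from (2). Condition 2 follows from (3), because $p_i^{D_A,S}=\mathbb I\{i\in\tau\}$, $\mu_i(1-\mu_i)\le1$ and $\|(\zeta+\eta)_\tau\|_2\le\|\zeta_\tau\|_2+\|\eta_\tau\|_1$. ∎

## B Regret Analysis for the Checksum Cascade (Proofs Related to Theorem 1)

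We first set up the probability space. We then show that a level whose items stay hidden costs many rounds (B.2), and that each level has this property with probability at least $3/4$ (B.3 and B.4).

### B.1 Useful Definitions

Fix an algorithm, and draw $A$ uniformly from the admissible actions. We generate the run as follows.

- An opened item $S_t(q)$ fails exactly when $S_t(q)\ne A(q)$.
- Given $A$, each site $x$ has an independent sequence $Y_{x,1},Y_{x,2},\dots$ of i.i.d. copies of its value arm. The $l$-th opening of $x$ shows $Y_{x,l}$.
- In round $t$, each $x\in V(S_t)$ receives an independent uniform check outcome $U_{t,x}$. Then, for each $q$ with $A(q)\subseteq V(S_t)$, the outcome in row $h$ of $A(q)$ is overwritten to satisfy the checksum.

Under $D_A$, the check outcomes on any proper subset of a planted item are i.i.d. uniform. Together with Lemma 2, this shows that the run has the correct law. It is a function of $A$, $Y$, $U$ and the algorithm's random seed. Let $\mathbb P$ be their joint law.

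Set

$$
H=\max\{J,k\},\qquad n=\Big\lfloor\frac{H}{20\Delta^2}\Big\rfloor,\qquad n_j=2^jn,\qquad L=\lfloor2^{-14}nu\rfloor .
$$

Since $H\ge3$, $\Delta\le1/4$ and $u\ge2^{15}$, we have

$$
n\ge\frac{H}{40\Delta^2},\qquad L\ge2^{-15}nu,\qquad 4hn_j\delta_j^2=12n\Delta^2\le H\log2. \tag{6}
$$

Let $\sigma$ be the first round in which lock arms are triggered, with $\sigma=\infty$ if there is none up to $T$. Let $W_t$ count the openings of failed items in rounds $1,\dots,t$, with $W_0=0$.

**Definition 2 (Early Rounds, Exposed Positions and Slow Levels).**

- Round $t$ is *$j$-early* if $t\le\min\{T,\sigma\}$ and $W_{t-1}\le2^{j+1}L$.
- A position $q$ of level $j$ is *exposed* if $A(q)\subseteq V(S_t)$ in some $j$-early round $t$. We call this event $F_q$.
- Level $j$ is *slow* if at least $2^j$ of its positions are not exposed.

Let $\mathcal J$ be the random set of slow levels.

### B.2 Each Slow Level Costs $L$ Rounds

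**Lemma 3.** *On every run, $\min\{T,\sigma-1\}\ge\min\{T,L|\mathcal J|\}$.*

*Proof.* We may assume $\sigma\le T$. Let $j$ be slow and let $t$ be $j$-early. At least $2^j$ positions of level $j$ have $S_t(q)\ne A(q)$, so the scan halts by the end of level $j$. Every failure up to that point adds at least $2^{-j}$ to the penalty. Therefore $t\ne\sigma$ and $W_t-W_{t-1}\le2^j$.

In particular, round $\sigma$ is not $j$-early, so $W_{\sigma-1}>2^{j+1}L$. The nondecreasing sequence $W_0,\dots,W_{\sigma-1}$ thus crosses the interval $(2^jL,2^{j+1}L]$ in steps of at most $2^j$. At least $L$ of $W_1,\dots,W_{\sigma-1}$ lie in this interval. The intervals for different $j$ are disjoint, so $\sigma-1\ge L|\mathcal J|$. ∎

### B.3 An Item with Unbiased Initial Samples Is Rarely Exposed

Let $q$ have level $j$. Define $\mathbb P_q$ in the same way as $\mathbb P$, except that the $hn_j$ variables $Y_{x,l}$ with $x\in A(q)$ and $l\le n_j$ are fair coins. Later samples keep their bias.

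**Lemma 4.** $\mathbb P_q(F_q)\le2^{1-8k}$.

*Proof.* Realize each $Y_{x,l}$ by comparing an independent uniform variable with its conditional mean given $A$ under $\mathbb P_q$. Let $\omega$ consist of these uniform variables, $U$ and the seed. Then $\omega$ is independent of $A$.

Fix $\omega$ and the items $A(q')$ for $q'\ne q$, and let $V'$ be the union of these items. Call $a\in\mathcal C_q$ *bad* if setting $A(q)=a$ makes $A$ admissible and makes $F_q$ occur. We count the bad items.

**Step 1: A simulation that does not know $a$.** Consider the following deterministic procedure. It runs the algorithm and treats the item in position $q$ as failing. It overwrites check outcomes only for positions other than $q$, and it stops if it reaches the lock arms. When a site $x\notin V'$ is opened for the $(n_j+1)$-th time, it asks whether $x\in a$. Questions within a round are asked in a fixed order.

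The answers suffice to produce all value outcomes. Indeed, the means on $V'$ are known, and the first $n_j$ samples at every other site are fair coins.

Let $a$ be bad, and let $t$ be the first round with $a\subseteq V(S_t)$. This round is $j$-early, since the $j$-early rounds form an initial segment. Before round $t$, position $q$ never holds $a$, the checksum of $a$ is never imposed, and no lock arm is triggered. So, given truthful answers, the procedure reproduces the run up to and including the choice of $S_t$.

**Step 2: The number of questions.** Before round $t$, sites outside $V'$ are opened only as part of failed items. Each question concerns a new site that has been opened more than $n_j$ times. The number of questions before round $t$ is therefore at most

$$
\frac{hW_{t-1}}{n_j}\le\frac{6k\cdot2^{j+1}L}{2^jn}\le12\cdot2^{-14}ku\le\frac{2^{-8}ku}{e}.
$$

Hence it is at most $M=\lfloor2^{-8}ku/e\rfloor$. By (4), $M\ge k$.

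**Step 3: Counting.** Suppose that at least $k$ of these answers are positive. The indices of the first $k$ positive answers form a $k$-subset of $[M]$. This subset determines the procedure up to the $k$-th positive answer, and so determines $k$ distinct sites of $a$. By (C1), at most $u^{d-k}=u^k$ items of $\mathcal C_q$ contain these sites.

Suppose instead that fewer than $k$ answers are positive. Their indices, together with $t$, determine $S_t$. The set $V(S_t)$ has $N$ sites in each row, so by (C1) it contains at most $N^d$ items of $\mathcal C_q$. Each set of indices thus accounts for at most $TN^d\le u^k$ items, by (4).

The number of bad items is therefore at most

$$
u^k\sum_{l=0}^k\binom Ml\le u^k\Big(\frac{eM}{k}\Big)^k\le2^{-8k}u^d .
$$

Summing over the other items, for each $\omega$ at most $2^{-8k}u^{dN}$ admissible actions make $F_q$ occur. By Lemma 1, there are at least $u^{dN}/2$ admissible actions. ∎

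### B.4 Each Level Is Likely to Be Slow

**Lemma 5.** *For each $j\in[J]$, we have $\mathbb P(j\in\mathcal J)\ge3/4$.*

*Proof.* All sums below run over the $G$ positions of level $j$. Let $O_q$ be the number of ones among the $Y_{x,l}$ with $x\in A(q)$ and $l\le n_j$. Then

$$
Z_q:=\frac{d\mathbb P}{d\mathbb P_q}=(1+2\delta_j)^{O_q}(1-2\delta_j)^{hn_j-O_q}.
$$

Under $\mathbb P_q$, the variable $O_q$ is $\mathrm{Binomial}(hn_j,\frac12)$. With probability at least $\frac12$ we have $O_q\ge hn_j/2$, and then

$$
Z_q\ge(1-4\delta_j^2)^{hn_j/2}\ge e^{-4hn_j\delta_j^2}.
$$

Here we used $1-x\ge e^{-2x}$ on $[0,\frac12]$. With (6), this gives

$$
\mathbb P_q(Z_q\ge2^{-H})\ge\tfrac12,\qquad \mathbb E_qZ_q^2=(1+4\delta_j^2)^{hn_j}\le2^H. \tag{7}
$$

**Case 1: $k\le J$, so $H=J$.** Define $w_q=\min\{1,2^{-J}/Z_q\}$. This weight is large when the first samples of $A(q)$ look unbiased.

Given $A$, the weights are i.i.d. under $\mathbb P$, because planted items are disjoint. Their conditional law does not depend on $A$, so they are also i.i.d. unconditionally. By (7) and Lemma 4,

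$$
\mathbb E\,w_q=\mathbb E_q\min\{Z_q,2^{-J}\}\ge2^{-J-1},\qquad
\mathbb E[w_q\mathbb I\{F_q\}]\le2^{-J}\,\mathbb P_q(F_q)\le2^{-J-6}.
$$

Recall that $G=8\cdot4^J$. The sum $\sum_qw_q$ has mean at least $4\cdot2^J$, and its variance is at most its mean. By Chebyshev's inequality, it is below $2\cdot2^J$ with probability at most $2^{-J}\le1/8$.

The sum $\sum_qw_q\mathbb I\{F_q\}$ has mean at most $2^J/8$. By Markov's inequality, it exceeds $2^J$ with probability at most $1/8$. Outside these two events,

$$
\sum_q\mathbb I\{F_q^c\}\ge\sum_qw_q-\sum_qw_q\mathbb I\{F_q\}\ge2^J\ge2^j .
$$

**Case 2: $k>J$, so $H=k$.** By the Cauchy–Schwarz inequality, (7) and Lemma 4,

$$
\mathbb P(F_q)=\mathbb E_q[Z_q\mathbb I\{F_q\}]\le\sqrt{2^k\cdot2^{1-8k}}\le\tfrac18 .
$$

By Markov's inequality, with probability at least $3/4$ at most $G/2$ positions are exposed. Then at least $G/2\ge2^j$ positions are not exposed. ∎

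### B.5 Proof of Theorem 1

Playing $A$ triggers the lock arms, so every round before $\sigma$ has regret $\Delta$. Since $|\mathcal J|\le J$, Lemmas 3 and 5 show that the regret, averaged over $A$, is at least

$$
\Delta\,\mathbb E\min\{T,L|\mathcal J|\}\ge\Delta\min\{T,LJ\}\frac{\mathbb E|\mathcal J|}{J}\ge\frac34\Delta\min\{T,LJ\}.
$$

By (6) and $u>m/(36k)$,

$$
LJ\ge\frac{2^{-15}}{40\cdot36}\cdot\frac{m}{\Delta^2}\cdot J\max\Big\{1,\frac Jk\Big\}.
$$

We have $J\ge(\log K)/40$ and $k\le4\log(mT)/\log m$. Hence $LJ\ge c'm\Phi/\Delta^2$ for an absolute constant $c'>0$. Some admissible $A$ has regret at least the average, which proves the theorem. ∎

## C Regret Analysis for Independent Arms (Proof of Theorem 2)

Keep the actions, the value arms, the lock arms and the function (2). Make the check arm of site $x$ constant, equal to $\frac{q+1}{N+2}$ if $x\in A(q)$ and to $\frac1{N+2}$ if $x\notin V(A)$.

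Modify Procedure 1 in two ways. Opening an item triggers only its value arms. The item $S(q)$ fails unless all its check outcomes equal $\frac{q+1}{N+2}$. The triggered set is a fixed function of the action and the outcome vector, so this is a valid $D_{\rm trig}$.

Every $D_A$ is now a product distribution. Each arm is either constant or Bernoulli with mean in $[\frac12,\frac34]$. By Hoeffding's lemma, the Bernoulli arms have variance proxy $\frac14\le\frac43\mu_i(1-\mu_i)$. This gives Condition 3.

An opened item still fails exactly when $S(q)\ne A(q)$. The rest of the proof of Lemma 2 uses only the triggered value and lock arms, so it applies unchanged.

Finally, the new feedback has the law of the old feedback with the check arms deleted. Any algorithm for the new instance is therefore an algorithm for the checksum cascade, with the same regret for each $A$. Theorem 1 completes the proof. ∎

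## D Optimality of BCUCB-T (Proof of Theorem 3)

For large $K$ we have $K^b\le\exp(K^{1/4})$, so Theorems 1 and 2 apply. Since $K\le m\le T\le K^b$,

$$
\frac{\log K\log T}{b(1+b)}\le\frac{\log^2K}{1+b}\le\Phi\le2\log^2K .
$$

**Part 1.** We have $T\ge m\Phi$, so Theorems 1 and 2 give the lower bound without and with Condition 3. In the second bound of Fact 1, the additive term is $O(m\log^3K)$. This is $O(\sqrt{mT}\log K)$ because $T\ge m\log^4K$.

**Part 2.** We have $\Delta\le1/4$ and $T\Delta\ge m\log^2K/\Delta$. Theorems 1 and 2 therefore give $\Omega(m\log K\log T/\Delta)$. For the upper bound, $\Delta\ge K^{-b/2}$ implies that every finite $\Delta_i^{\min}$ satisfies

$$
\log^2(K/\Delta_i^{\min})=O(\log^2K)=O(\log K/\Delta).
$$

The first bound of Fact 1 is then $O(m\log K\log T/\Delta)$.

**Part 3.** Let $g=\lceil(B_v/B_1)^2\rceil\le2K^{1-2\epsilon}$, and set $m'=\lfloor m/g\rfloor$ and $K'=\lfloor K/g\rfloor$. For large $K$,

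$$
K^\epsilon\le K'\le m',\qquad gm'\ge m/2,\qquad m'\log^4K'\le T\le (K')^{b/\epsilon}.
$$

Take the hard instance of part 1 for $(m',K',T)$. Replace each arm by $g$ identical copies that are triggered together, pad to $m$ arms, and multiply the reward by $B_v\sqrt g$. The batch size is at most $K$.

For a vector $v$ on the new arms, let $\bar v$ be its vector of averages over the groups of copies. The new reward function is $r'(S;\mu)=B_v\sqrt g\,r(S;\bar\mu)$, which is monotone. Let $\tau'$ be the set of copies of arms in $\tau$. At the mean $\mu$ of any distribution of the new instance, (3) and Jensen's inequality give

$$
|r'(S;\mu+\zeta+\eta)-r'(S;\mu)|\le B_v\sqrt g\,\big(\|\bar\zeta_\tau\|_2+\|\bar\eta_\tau\|_1\big)\le B_v\|\zeta_{\tau'}\|_2+\frac{B_v}{\sqrt g}\|\eta_{\tau'}\|_1 .
$$

Since $B_v/\sqrt g\le B_1$, Condition 2 holds. The copies carry no additional information, so every algorithm has worst-case regret

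$$
\Omega\big(B_v\sqrt g\,\sqrt{m'T\log K'\log T}\big)=\Omega\big(B_v\sqrt{mT\log K\log T}\big).\qquad∎
$$
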